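# Convergence of Nonconvex Forward-Backward Matrix Completion by Comparison with a Smooth Gradient Step

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This paper concerns the Forward-Backward method for completing a low-rank matrix under a nonconvex, nonsmooth penalty on its singular values. We give a short proof of Lazzaro's theorem that the iterates converge to a critical point. The cost functional is real-analytic in the singular vectors and the square roots of the singular values, and a Forward-Backward step achieves the decrease guaranteed by a small gradient step in these variables. The classical Łojasiewicz inequality then bounds the length of the trajectory by a convergent integral. The argument needs no subdifferential calculus, no relative error condition and no nonsmooth Kurdyka-Łojasiewicz theory.

KEY WORDS: Matrix Completion, Forward-Backward Splitting, Nonconvex Minimization, Łojasiewicz Inequality, Analytic Parametrization.

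## 1. INTRODUCTION

Matrix completion asks for a low-rank matrix that agrees with $M\in\mathbb R^{m\times n}$ on a set $\Omega$ of observed entries. Let $\mathcal M_r$ be the closed set of $m\times n$ matrices of rank at most $r$, where $1\le r\le\min(m,n)$. Lazzaro [1] studies the problem

$$\min_{X\in\mathcal M_r}\ \{F(X)=H(X)+\lambda R(X)\},\qquad R(X)=\sum_{i=1}^r\phi(\sigma_i(X)),\tag{1}$$

where $\lambda>0$ and $\sigma_1(X)\ge\sigma_2(X)\ge\dots$ are the singular values of $X$. The case of main interest is

$$H(X)=\frac12\|\mathcal P_\Omega(X-M)\|^2,\qquad \phi(x)=\frac1a\log(1+ax),\quad a>0.\tag{2}$$

Here $\mathcal P_\Omega$ sets the unobserved entries to zero, and $\|\cdot\|$ always denotes the Frobenius or Euclidean norm. The main result of [1], Theorem 4.1, states that the whole sequence of Forward-Backward (FB) iterates converges to a critical point of (1).

### 1.1. Existing proofs

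The proof in [1] adapts the method of Attouch, Bolte and Svaiter [2]. It verifies a sufficient decrease condition, a relative error condition on subgradients and a continuity condition. It then uses the Kurdyka-Łojasiewicz (KL) property of $F$ to obtain a recursion between consecutive step lengths, and confines the iterates to a ball by induction.

The shortest variants known to us keep this plan. Bolte, Sabach and Teboulle [3] replace the induction by a compactness argument; see [4] for its use in matrix completion. Lewis and Tian [5] condense the argument in terms of metric slopes. Each variant takes as input a KL inequality for the nonsmooth function $F$.

In [1] this input comes from a result on real-analytic functions restricted to $\mathcal M_r$. The functional given by (2) is not of that kind. If $E$ has rank one and norm one, then $F(tE)$ is a polynomial plus $\frac\lambda a\log(1+a|t|)$, which has a corner at $t=0$. The usual remedy is to show that $F$ is subanalytic or definable, and then to invoke the nonsmooth KL theorems of [6, 7].

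Our argument is closest to two works on smooth objectives. Absil, Mahony and Andrews [8] prove convergence when each decrease dominates the step length times the gradient norm. Schneider and Uschmajew [9] carry this over to line-search methods on $\mathcal M_r$, applying Łojasiewicz's inequality through an analytic parametrization. Their objective is analytic, and their limit is shown to be critical when it has rank $r$. Parametrizations by the singular value decomposition and by squared variables are well known [10]. Changes of variables also appear in the KL analysis of Bregman methods [11].

### 1.2. Contribution and paper organization

We never write an optimality condition for the backward step. Since that step is a global minimization, we can test it against any matrix in $\mathcal M_r$. We choose the matrix produced by a gradient step in variables that make $F$ analytic. This gives the descent condition of [8] directly. It removes the subgradient estimates, the recursion between step lengths and the appeal to [6, 7]. To our knowledge, this comparison has not been used for the present theorem.

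Beyond calculus and basic facts about singular values, we use only the classical gradient inequality for analytic functions, on which the KL lemma quoted in [1] also rests. We use no result of [1].

Section 2 gives the assumptions and the algorithm. Section 3 introduces the analytic variables, Section 4 proves convergence, and Section 5 concludes. Theorem 4.1 of [1] is worded with the KL property and the three conditions above among its hypotheses. Our theorem needs none of these four. Appendix A, which is independent of the main proof, shows directly that they also suffice without any analyticity.

## 2. THE FORWARD-BACKWARD SCHEME FOR LOW-RANK MATRIX RECOVERY

We work under the following assumptions.

**A1-** $H:\mathbb R^{m\times n}\to\mathbb R$ is differentiable and $\nabla H$ is $L$-Lipschitz.

**A2-** $\phi:[0,\infty)\to\mathbb R$ is continuous and bounded from below.

**A3-** $F$ is coercive on $\mathcal M_r$, and at least one of the following holds:

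- (a) $F$ extends to a real-analytic function on an open set containing $\mathcal M_r$;
- (b) $H$ is real-analytic, and $t\mapsto\phi(t^2)$ is real-analytic on $\mathbb R$.

Case (a) is the analyticity assumption of [1] read literally. Case (b) covers the sense in which it is applied there, with $\phi$ analytic on $[0,\infty)$.

Problem (2) satisfies A1-A3 for all $a,\lambda>0$. Indeed, we may take $L=1$, the function $\phi(t^2)=\frac1a\log(1+at^2)$ is analytic, and $F(X)\ge\lambda\phi(\sigma_1(X))$ gives coercivity. We need neither the convexity of $H$ nor the restriction $a\le1/\lambda$ imposed in [1].

> **Algorithm 1 (FB).** Fix $\mu>L$ and $X_0\in\mathbb R^{m\times n}$. For $k=0,1,\dots$
>
> *Forward step:* $\quad Z_{k+1}=X_k-\frac1\mu\nabla H(X_k)$.
>
> *Backward step:* $\quad X_{k+1}\in\arg\min_{X\in\mathcal M_r}\left\{\frac\mu2\|X-Z_{k+1}\|^2+\lambda R(X)\right\}$.

A minimizer exists by A2, and any minimizer may be chosen. For the data (2) and $X_0=\mathcal P_\Omega(M)$, this is the FBMC iteration of [1].

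To account for the constraint in (1), we set $F=+\infty$ outside $\mathcal M_r$. Recall that $V$ belongs to the Fréchet subdifferential $\hat\partial F(Y)$ at $Y\in\mathcal M_r$ if

$$F(X)\ge F(Y)+\langle V,X-Y\rangle+o(\|X-Y\|)\qquad\text{as }X\to Y.$$

The limiting subdifferential $\partial F(Y)$ consists of the limits of sequences $V_j\in\hat\partial F(Y_j)$ with $Y_j\to Y$ and $F(Y_j)\to F(Y)$. It contains $\hat\partial F(Y)$. The point $Y$ is *critical* if $0\in\partial F(Y)$.

## 3. THE NONSMOOTH FUNCTIONAL IN ANALYTIC VARIABLES

In this Section we remove the singularities of the penalty and of the constraint with a single substitution.

**Lemma 3.1**

There are an open subset $W$ of a Euclidean space and a real-analytic map $\pi:W\to\mathbb R^{m\times n}$, with values in $\mathcal M_r$, such that:

1. $g=F\circ\pi$ is real-analytic on $W$;
2. every bounded subset of $\mathcal M_r$ lies in $\pi(K)$ for some compact $K\subset W$.

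*Proof:* Let $W$ be the set of triples $(A,s,B)\in\mathbb R^{m\times r}\times\mathbb R^r\times\mathbb R^{n\times r}$ in which $A$ and $B$ have rank $r$. Let $\hat A$ and $\hat B$ be obtained by Gram-Schmidt orthonormalization of the columns. They depend analytically on $A$ and $B$, since the procedure uses only sums, products and division by norms of nonzero vectors. Put

$$\pi(A,s,B)=\hat A\,\mathrm{Diag}(s_1^2,\dots,s_r^2)\,\hat B^T.$$

Up to ordering, this is a singular value decomposition. Hence

$$g=H\circ\pi+\lambda\sum_{i=1}^r\phi(s_i^2),$$

which is analytic in case (b) of A3. In case (a), $g$ is a composition of analytic maps.

Finally, the singular value decomposition shows that every $X\in\mathcal M_r$ with $\|X\|\le\rho$ lies in the image of the compact set

$$K=\{(A,s,B):\ A^TA=B^TB=I_r,\ \ s_i^2\le\rho\ \text{ for all } i\}.\qquad\square$$

We shall apply the following classical theorem to $g$.

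**Łojasiewicz's gradient inequality** ([12], p. 92). Let $g$ be real-analytic on an open set $W\subset\mathbb R^N$, and let $w^*\in W$. There are $\theta\in(0,1)$, $\Lambda>0$ and an open neighborhood of $w^*$ on which

$$|g(w)-g(w^*)|^\theta\le\Lambda\|\nabla g(w)\|.\tag{3}$$

## 4. CONVERGENCE ANALYSIS

Throughout this Section, A1-A3 hold and $\{X_k\}$ is generated by Algorithm 1. We write

$$d_k=\|X_{k+1}-X_k\|,\qquad \alpha=\frac{\mu-L}2>0,\qquad\beta=\frac{\mu+L}2.$$

The proof has three steps:

**I-** we compare $X_{k+1}$ with an arbitrary matrix of $\mathcal M_r$ (Lemma 4.1);

**II-** we choose that matrix by a gradient step for $g$ (Proposition 4.1);

**III-** we apply (3) and sum (Theorem 4.1).

Step I is a standard estimate.

**Lemma 4.1**

For all $k\ge0$ and all $X\in\mathcal M_r$,

$$F(X_{k+1})+\alpha d_k^2\le F(X)+\beta\|X-X_k\|^2.\tag{4}$$

*Proof:* The function minimized in the backward step differs by a constant from

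$$Q(X)=H(X_k)+\langle\nabla H(X_k),X-X_k\rangle+\frac\mu2\|X-X_k\|^2+\lambda R(X).$$

Integrating $\nabla H$ along the segment from $X_k$ to $X$ and using A1, we get

$$|H(X)-H(X_k)-\langle\nabla H(X_k),X-X_k\rangle|\le\frac L2\|X-X_k\|^2.$$

Therefore

$$F(X_{k+1})+\alpha d_k^2\le Q(X_{k+1})\le Q(X)\le F(X)+\beta\|X-X_k\|^2.\qquad\square$$

From now on $k\ge1$, so that $X_k\in\mathcal M_r$. Taking $X=X_k$ in (4) shows that $F(X_k)$ is nonincreasing. Since $F$ is coercive and continuous on $\mathcal M_r$, the iterates are bounded and $F(X_k)$ has a finite limit $F_*$. Put

$$f_k=F(X_k)-F_*,$$

so that $f_k$ decreases to $0$. By Lemma 3.1 we can write $X_k=\pi(w_k)$, with all the $w_k$ in one compact set $K\subset W$. Any such choice will do: consecutive points $w_k$ need not be close to each other.

**Proposition 4.1**

There is $c>0$ such that, for all $k\ge1$,

$$f_k-f_{k+1}\ge\alpha d_k^2+c\,\|\nabla g(w_k)\|^2.\tag{5}$$

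*Proof:* Choose $\delta>0$ such that the closed $\delta$-neighborhood of $K$ lies in $W$. On this compact neighborhood, the first derivatives of $\pi$ and the second derivatives of $g$ are bounded. By Taylor's theorem there is $C>0$ such that, for $w\in K$ and $\|h\|\le\delta$,

$$g(w+h)+\beta\|\pi(w+h)-\pi(w)\|^2\le g(w)+\langle\nabla g(w),h\rangle+C\|h\|^2.$$

Fix $t>0$ with $Ct\le\frac12$ and $t\max_K\|\nabla g\|\le\delta$. Applying (4) to

$$X=\pi\big(w_k-t\nabla g(w_k)\big)\in\mathcal M_r$$

gives

$$F(X_{k+1})+\alpha d_k^2\le F(X_k)-(t-Ct^2)\|\nabla g(w_k)\|^2.$$

This proves (5) with $c=t/2$. $\square$

We can now prove the main result. The compactness step below is the smooth version of the one in [3], and the summation follows [8].

**Theorem 4.1**

Assume A1-A3 and let $\mu>L$. Every sequence generated by Algorithm 1 satisfies $\sum_k\|X_{k+1}-X_k\|<\infty$ and converges to a critical point $X^*$ of (1). In particular, this holds for the matrix completion problem (2), for all $a,\lambda>0$ and $\mu>1$.

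*Proof:* The compact set $\{w\in K:\ g(w)=F_*\}$ contains every cluster point of $\{w_k\}$. Apply (3) at each of its points and extract a finite subcover from the resulting neighborhoods. For all large $k$, the point $w_k$ lies in one of these finitely many neighborhoods, and $f_k\le1$. Taking the largest of the exponents and the largest of the constants, we obtain $\theta\in(0,1)$, $\Lambda>0$ and $k_0$ such that

$$f_k^\theta\le\Lambda\|\nabla g(w_k)\|,\qquad k\ge k_0.$$

Set $\gamma=2\sqrt{\alpha c}/\Lambda$. By (5) and the arithmetic-geometric mean inequality,

$$f_k-f_{k+1}\ge2\sqrt{\alpha c}\;d_k\|\nabla g(w_k)\|\ge\gamma\,d_kf_k^\theta,\qquad k\ge k_0.$$

If $f_k>0$, we divide by $f_k^\theta$ and use that $u^{-\theta}$ is decreasing to get

$$\gamma\,d_k\le\int_{f_{k+1}}^{f_k}u^{-\theta}\,du.$$

This also holds if $f_k=0$, because (5) then forces $d_k=0$. Consequently

$$\gamma\sum_{k\ge k_0}d_k\le\int_0^{f_{k_0}}u^{-\theta}\,du<\infty,$$

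and $X_k$ converges to some $X^*$ in the closed set $\mathcal M_r$.

Letting $k\to\infty$ in (4) gives

$$F(X^*)\le F(X)+\beta\|X-X^*\|^2\qquad\text{for all }X\in\mathcal M_r.\tag{6}$$

By definition, $0\in\hat\partial F(X^*)\subset\partial F(X^*)$. $\square$

Inequality (6) holds whatever the rank of $X^*$. Quadratic bounds of this kind at accumulation points of FB sequences are known; see [13].

## 5. CONCLUSIONS

The convergence theorem of [1] follows from three uses of the comparison inequality (4). Testing the current iterate gives boundedness. Testing a gradient step in the analytic variables gives, together with Łojasiewicz's inequality, finite length. Testing a fixed matrix and passing to the limit gives criticality.

Zero or repeated singular values, and changes of rank, need no separate treatment. The simplification relies on two features of the problem that the general framework of [2] does not assume: the backward step is an exact minimization, and the functional has an explicit analytic parametrization.

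## A. THE CONDITIONAL STATEMENT WITHOUT ANALYTICITY

We prove here the conditional wording of [1, Theorem 4.1] without using A1-A3. In this generality the result, and estimate (7) below, are due to [2]. We replace the induction on partial sums by one monotone quantity, a discrete form of Łojasiewicz's trapping argument.

**Proposition A.1**

Let $F:\mathbb R^{m\times n}\to(-\infty,+\infty]$ be proper and lower semicontinuous. Let $F$ be finite at $X^*$ and along $\{X_k\}_{k\ge1}$, and put $d_k=\|X_{k+1}-X_k\|$. Suppose that, for some $C_1,C_2>0$:

1. $F(X_{k+1})+C_1d_k^2\le F(X_k)$ for $k\ge1$;
2. for $k\ge2$ there is $G_k\in\partial F(X_k)$ with $\|G_k\|\le C_2d_{k-1}$;
3. $X_{k_j}\to X^*$ and $F(X_{k_j})\to F(X^*)$ along a subsequence;
4. $F$ has the KL property at $X^*$. That is, there are $\rho,\eta>0$ and a continuous concave function $\psi:[0,\eta)\to[0,\infty)$, with $\psi(0)=0$ and a positive continuous derivative on $(0,\eta)$, such that
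$$\psi'(F(X)-F(X^*))\,\mathrm{dist}(0,\partial F(X))\ge1$$
whenever $\|X-X^*\|<\rho$ and $0<F(X)-F(X^*)<\eta$.

Then $X_k\to X^*$ and $0\in\partial F(X^*)$.

*Proof:* By conditions 1 and 3, $f_k=F(X_k)-F(X^*)$ decreases to $0$, and $d_k\to0$. Consider only indices $k\ge2$ with $f_k<\eta$. Put $C=C_2/C_1$ and

$$E_k=\|X_k-X^*\|+d_{k-1}+C\psi(f_k).$$

Suppose that $E_k<\rho$. If $f_k>0$, conditions 2 and 4 give $1\le C_2d_{k-1}\psi'(f_k)$. By condition 1 and concavity,

$$d_k^2\le C\,d_{k-1}\psi'(f_k)(f_k-f_{k+1})\le C\,d_{k-1}\big(\psi(f_k)-\psi(f_{k+1})\big).$$

The arithmetic-geometric mean inequality yields

$$2d_k\le d_{k-1}+C\big(\psi(f_k)-\psi(f_{k+1})\big).\tag{7}$$

This also holds if $f_k=0$, since then $d_k=f_{k+1}=0$. Hence

$$E_{k+1}\le\|X_k-X^*\|+2d_k+C\psi(f_{k+1})\le E_k.$$

Thus $E_k$ is nonincreasing from the first time it falls below $\rho$. Since $E_{k_j}\to0$, we conclude that $E_k\to0$, and so $X_k\to X^*$.

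Finally, $(X_k,F(X_k),G_k)\to(X^*,F(X^*),0)$. By the definition of $\partial F$, the $k$-th triple lies within $1/k$ of a triple $(Y_k,F(Y_k),V_k)$ with $V_k\in\hat\partial F(Y_k)$. These triples have the same limit, so $0\in\partial F(X^*)$. $\square$
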